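\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vgamma}{\bm{\gamma}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vy}{\bm{y}}
\newcommand{\mX}{\bm{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}

\title{\textbf{Sparse Unit-Sum Projection: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper concerns the algorithm of \citet{kb} for projecting onto the unit-sum vectors with bounded $\ell_0$- and $\ell_1$-norms. We give a short, self-contained proof of its correctness. The key observation is that every vector examined by the algorithm is feasible, even when its entries do not have the intended signs. Optimality then follows by expanding a single square. The proof allows ties in the data and needs no separate argument when the $\ell_0$-bound is absent. In that setting it also corrects a boundary case of the original algorithm.
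\end{abstract}

\section{Introduction}

Regression weights that add up to one arise when a budget is divided over assets. An $\ell_1$-bound on such weights limits the total short position \citep{brodie,demiguel}, and an $\ell_0$-bound limits the number of assets held. \citet{kb} impose both, and study
\begin{align}\label{problem}
\min_{\vbeta\in\mathbb{R}^m}\|\vy-\mX\vbeta\|_2^2,
\quad\text{s.t. }\sum_{i=1}^m\beta_i=1,\quad\|\vbeta\|_0\le k,\quad\|\vbeta\|_1\le 1+2s,
\end{align}
where $\|\vbeta\|_0$ counts the non-zero entries, $k\in\{1,\dots,m\}$ and $s\ge0$. Their main mathematical result is that an explicit procedure, their Algorithm~1, solves \eqref{problem} when $\mX$ is orthogonal. It supplies the projection step with which they adapt the method of \citet{bertsimas} to general designs.

Their proof slices the feasible set by the total negative weight $z$. On each slice it locates the support by exchanging an index and refitting the weights. It then follows the optimal loss as a function of $z$ through two sequences of breakpoints, and establishes the continuity and sign of the derivative. A case analysis handles a binding $\ell_0$-bound, and a further argument handles $k=m$.

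The closest earlier results are those of \citet{kyrillidis} and \citet{beck}. The former treat the two extremes of \eqref{problem} under orthogonality: $s=0$, and no $\ell_1$-bound. The latter reduce sparse projection onto any closed, convex, permutation-invariant set to $k+1$ convex projections, each supported on the largest and smallest coordinates. This reduction applies here. To obtain the algorithm of Koning and Bekker from it, however, one must still solve the convex problems, determine their zeros and signs, and discard the supports that the algorithm omits. Multiplier arguments are available for the simplex \citep{duchi,wang}, the sparse simplex \citep{hou} and hyperplane sections of polyhedra \citep{wu}.

We borrow two devices from this literature. One is to sort a minimizer by swapping entries (\citealp[Theorem~1]{kyrillidis}; \citealp[Lemma~3.1]{beck}). The other, used in both of these papers, is to pad a support with zero entries. The algorithm and the quantities that define it are due to Koning and Bekker. Our Proposition~\ref{prp:min} and Lemma~\ref{lem:compare} are short counterparts of their Propositions~1 and~2 and of a calculation in their Section~2.3. Everything that we use is proved below.

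This paper adds three things. [1] It shows that the vectors examined by the algorithm are always feasible (Proposition~\ref{prp:feas}). [2] It uses this fact to compare a minimizer directly with one of those vectors. This removes the refitting, the path in $z$ and the distinction between a binding and a slack $\ell_0$-bound. No projection under an $\ell_1$-bound or sign restrictions has to be solved. [3] It drops the assumption of distinct data, and repairs the one case in which the original algorithm can return a wrong answer.

Section~\ref{sec:orth} contains the whole proof and the algorithm. Section~\ref{sec:sparsity} recovers the formula for the number of non-zero weights.

\section{Orthogonal Design}\label{sec:orth}

Let $\mX$ be an orthogonal $m\times m$ matrix and put $\veta=\mX'\vy$. Problem \eqref{problem} then asks for a minimizer of $Q(\vbeta):=\|\veta-\vbeta\|_2^2$ over its feasible set, which we call $\calT$. A minimizer exists because $\calT$ is non-empty and compact. We label the coordinates so that $\eta_1\ge\dots\ge\eta_m$, and write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a unit-sum vector,
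\begin{align}\label{mass}
\|\vbeta\|_1\le1+2s
\iff\sum_i\beta_i^+\le1+s
\iff\sum_i\beta_i^-\le s.
\end{align}

For $p,n\in\{1,\dots,m\}$, define
\begin{align*}
A_p:=\sum_{i=1}^m(\eta_i-\eta_p)^+,\qquad
B_n:=\sum_{i=1}^m(\eta_i-\eta_{m-n+1})^-.
\end{align*}
Both sequences start at zero and are non-decreasing. Let $\bar p$ be the largest $p$ with $A_p<1+s$, and let $\bar n$ be the largest $n$ with $B_n<s$, where $\bar n=0$ if $s=0$.

Now take integers $p\ge1$ and $n\ge0$ with $p+n\le m$. They determine the disjoint blocks $\calP=\{1,\dots,p\}$ and $\calN=\{m-n+1,\dots,m\}$. Shifting $\veta$ on these blocks so that the sums become $1+z$ and $-z$ gives the vector $\vbeta^{(p,n,z)}$ with entries
\begin{align}\label{block}
\beta^{(p,n,z)}_i=
\begin{cases}
\eta_i-a,&i\in\calP,\\
\eta_i-b,&i\in\calN,\\
0,&\text{otherwise},
\end{cases}
\qquad
a=\frac{\sum_{\calP}\eta_i-1-z}{p},\quad
b=\frac{\sum_{\calN}\eta_i+z}{n}.
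\end{align}
If $n=0$, we allow only $z=0$, set $b=a$, and regard conditions on $B_n$ or on entry $m-n+1$ as vacuous. The smallest entry on $\calP$ and the largest entry on $\calN$ are
\begin{align}\label{ends}
\beta^{(p,n,z)}_p=\frac{1+z-A_p}{p},\qquad
\beta^{(p,n,z)}_{m-n+1}=\frac{B_n-z}{n}.
\end{align}

Finally, put
\begin{align*}
s_{pn}:=\frac{n\left(\sum_{\calP}\eta_i-1\right)-p\sum_{\calN}\eta_i}{p+n},\qquad
z_{pn}:=\min(s,s_{pn}),\qquad
\vgamma^{(p,n)}:=\vbeta^{(p,n,z_{pn})},
\end{align*}
and note that $z_{p0}=0$. The \emph{candidates} are the vectors $\vgamma^{(p,n)}$ with $(p,n)$ in
\begin{align*}
\calS:=\{(p,n)\mid 1\le p\le\bar p,\ 0\le n\le\bar n,\ p+n=\kappa\},\qquad
\kappa:=\min(k,\bar p+\bar n).
\end{align*}
Our aim is to show that the best candidate minimizes $Q$ over $\calT$.

\subsection{Properties of a minimizer}

Let $\vbeta$ minimize $Q$ over $\calT$. If $\eta_i>\eta_j$ and $\beta_i<\beta_j$, then swapping $\beta_i$ and $\beta_j$ preserves feasibility and lowers $Q$ by $2(\eta_i-\eta_j)(\beta_j-\beta_i)>0$, which is impossible. Permuting entries within ties of $\veta$ does not change $Q$, so we may assume $\beta_1\ge\dots\ge\beta_m$. The $p\ge1$ positive entries then occupy $\calP$, and the $n\ge0$ negative entries occupy $\calN$.

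Let $i\ne j$ lie in the same block, and let $\ve_i$ denote the $i$th unit vector. For small $|t|$, the vector $\vbeta+t(\ve_i-\ve_j)$ has the same signs and block sums as $\vbeta$, so it lies in $\calT$. The derivative of its loss at $t=0$ must vanish, which gives $\eta_i-\beta_i=\eta_j-\beta_j$. Hence $\vbeta=\vbeta^{(p,n,z)}$ with $z=\sum_i\beta_i^-\le s$. Since $\beta_p>0>\beta_{m-n+1}$, equation \eqref{ends} yields $A_p<1+s$ and $B_n<s$. We have proved the following.

\begin{prp}\label{prp:min}
Up to a permutation within ties of $\veta$, every minimizer is non-increasing. It has at most $\bar p$ positive entries and at most $\bar n$ negative entries.
\end{prp}

\subsection{Properties of the candidates}

Fix $(p,n)\in\calS$ and write $\vgamma=\vgamma^{(p,n)}$. For $n\ge1$, the shifts in \eqref{block} satisfy
\begin{align}\label{gap}
a-b=\frac{p+n}{pn}\,(s_{pn}-z).
\end{align}
So, for every $n\ge0$, the shifts of $\vgamma$ obey the alternative
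\begin{align}\label{alt}
\text{either}\quad a=b,\qquad\text{or}\quad a>b\ \text{ and }\ z_{pn}=s.
\end{align}

The vector $\vgamma$ sums to one and has at most $\kappa\le k$ non-zero entries. We check the $\ell_1$-bound through \eqref{mass}. If $\vgamma$ is non-negative on $\calP$ and non-positive on $\calN$, then $\sum_i\gamma_i^-=z_{pn}\le s$. Suppose instead that $\gamma_p<0$ or $\gamma_{m-n+1}>0$. As $A_p<1+s$ and $B_n<s$, equation \eqref{ends} rules out $z_{pn}=s$. By \eqref{alt}, each $\gamma_i$ therefore equals $\eta_i-a$ or $0$, and
\begin{align*}
\gamma_p<0&\implies a>\eta_p\implies\sum_i\gamma_i^+\le A_p<1+s,\\
\gamma_{m-n+1}>0&\implies a<\eta_{m-n+1}\implies\sum_i\gamma_i^-\le B_n<s.
\end{align*}
Thus an entry with the unintended sign itself forces the $\ell_1$-bound to hold.

\begin{prp}\label{prp:feas}
Every candidate lies in $\calT$.
\end{prp}

Next, let $\vbeta\in\calT$ vanish outside $\calP\cup\calN$, and put $z=-\sum_{\calN}\beta_i$, so that $z\le s$ by \eqref{mass}. The vector $\vgamma-\vbeta$ sums to $z_{pn}-z$ on $\calP$, sums to $z-z_{pn}$ on $\calN$, and is zero elsewhere. Expanding the square and using \eqref{alt} gives
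\begin{align*}
Q(\vbeta)-Q(\vgamma)-\|\vbeta-\vgamma\|_2^2
=2(\veta-\vgamma)'(\vgamma-\vbeta)
=2(a-b)(z_{pn}-z)\ge0.
\end{align*}

\begin{lem}\label{lem:compare}
If $(p,n)\in\calS$ and $\vbeta\in\calT$ vanishes outside $\calP\cup\calN$, then
$Q(\vbeta)\ge Q(\vgamma^{(p,n)})+\|\vbeta-\vgamma^{(p,n)}\|_2^2$.
\end{lem}

\subsection{The solution}

These three facts give the main result.

\begin{thm}\label{thm}
Let $\eta_1\ge\dots\ge\eta_m$, $1\le k\le m$ and $s\ge0$.
\begin{enumerate}
\item[(i)] Every candidate of smallest loss minimizes $Q$ over $\calT$. Conversely, every minimizer is such a candidate, up to a permutation within ties of $\veta$.
\item[(ii)] If $\bar p+\bar n\le k$ and $\bar p+\bar n<m$, then the only candidate is $\vbeta^{(\bar p,\bar n,s)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take a minimizer $\vbeta$, sorted as in Proposition~\ref{prp:min}. Its numbers of positive and negative entries are at most $\bar p$ and $\bar n$, and their sum is at most $k$, hence at most $\kappa$. Since $\kappa\le\bar p+\bar n$, we can raise these numbers one unit at a time until they form a pair $(p,n)\in\calS$. Then $\vbeta$ vanishes outside the corresponding $\calP\cup\calN$, and Proposition~\ref{prp:feas} and Lemma~\ref{lem:compare} give
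\begin{align*}
Q(\vgamma^{(p,n)})\ge Q(\vbeta)\ge Q(\vgamma^{(p,n)})+\|\vbeta-\vgamma^{(p,n)}\|_2^2.
\end{align*}
So $\vbeta=\vgamma^{(p,n)}$. As all candidates are feasible, both claims follow.

(ii) Here $\calS=\{(\bar p,\bar n)\}$, so we need only show that $z_{\bar p\bar n}=s$. This is clear for $s=0$. For $s>0$, take $(p,n,z)=(\bar p,\bar n,s)$ in \eqref{block}. The maximality of $\bar p$ and $\bar n$ gives
\begin{align*}
1+s\le A_{p+1}=\sum_{i\in\calP}(\eta_i-\eta_{p+1}),\qquad
s\le B_{n+1}=\sum_{i\in\calN}(\eta_{m-n}-\eta_i).
\end{align*}
Since $p+1\le m-n$, it follows that $a\ge\eta_{p+1}\ge\eta_{m-n}\ge b$. By \eqref{gap}, $s_{pn}\ge s$.
\end{proof}

Theorem~\ref{thm} says that Algorithm~\ref{alg} is correct. With cumulative sums of $\eta_i$ and $\eta_i^2$, it takes $O(m)$ operations after sorting.

\medskip
\begin{algorithm}[H]
\KwIn{$\eta_1\ge\dots\ge\eta_m$, $k$ and $s$.}
\KwOut{A minimizer of $Q$ over $\calT$.}
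Compute $\bar p$ and $\bar n$\;
\If{$\bar p+\bar n\le k$ and $\bar p+\bar n<m$}{\Return $\vbeta^{(\bar p,\bar n,s)}$\;}
\For{$(p,n)\in\calS$}{
Compute $a$ and $b$ from \eqref{block} at $z=\min(s,s_{pn})$\;
$Q_{pn}=pa^2+nb^2+\sum_{i=p+1}^{m-n}\eta_i^2$\;
}
\Return $\vgamma^{(p,n)}$ for a pair with smallest $Q_{pn}$\;
\caption{The algorithm of \citet{kb}, with the test $\bar p+\bar n<m$ added}
\label{alg}
\end{algorithm}

\subsection{The case that $\bar p+\bar n=k=m$}

The original algorithm returns $\vbeta^{(\bar p,\bar n,s)}$ whenever $\bar p+\bar n\le k$. It therefore agrees with Algorithm~\ref{alg}, and is correct by Theorem~\ref{thm}, except possibly when $\bar p+\bar n=k=m$. In particular, it is correct for all $k<m$.

In the remaining case the added test is necessary. Take $m=k=2$, $\veta=(2,-1)'$ and $s=2$. Then $A_2=B_2=3$, so $\bar p=\bar n=1$. The original algorithm returns $\vbeta^{(1,1,2)}=(3,-2)'$, although $\veta$ itself is feasible. Algorithm~\ref{alg} finds $s_{11}=1$ and returns $\veta$.

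\section{Sparsity Under Orthogonality}\label{sec:sparsity}

\citet[Section~3]{kb} base their discussion of sparsity on the statement that the solution has $\min(k,\bar p+\bar n)$ non-zero entries. Theorem~\ref{thm} makes this number an upper bound. A candidate may have a zero inside one of its blocks, so equality takes a few more lines, which are in the Appendix.

\begin{prp}\label{prp:count}
Every minimizer $\vbeta$ satisfies $\|\vbeta\|_0=\min(k,\bar p+\bar n)$, unless all entries of $\veta-\vbeta$ are equal. Equality always holds if the $\eta_i$ are distinct and $k<m$.
\end{prp}

The exception can occur only if the projection of $\veta$ onto the unit-sum hyperplane already satisfies both norm bounds.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prp:count}]
By Theorem~\ref{thm}, we may take $\vbeta=\vgamma^{(p,n)}$ with $(p,n)\in\calS$. Suppose that $\|\vbeta\|_0<\kappa$. Then $z_{pn}<s$, because for $z_{pn}=s$ equation \eqref{ends} makes all $\kappa$ block entries non-zero. Each case in the proof of Proposition~\ref{prp:feas} now gives $\|\vbeta\|_1<1+2s$. We also have $\|\vbeta\|_0<k$.

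Fix $j$ with $\beta_j\ne0$. For every $i\ne j$ and small $|t|$, the vector $\vbeta+t(\ve_i-\ve_j)$ lies in $\calT$. Optimality gives $\eta_i-\beta_i=\eta_j-\beta_j$, which is the first claim. If the $\eta_i$ are distinct, then so are the $\beta_i$, and at most one of them is zero. Hence $m-1\le\|\vbeta\|_0<k$, which is impossible for $k<m$.
\end{proof}

\end{document}
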